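\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bY}{\bar Y}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}

\title{Stability of the Probability Flow Map for Arbitrary Data:\\ A Square-Root Dependence on the Intrinsic Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deterministic diffusion samplers define a map from noise to data, and models trained on different samples are observed to learn almost the same map. Existing stability theorems for this map assume enough regularity to make it Lipschitz, which excludes even two separated clusters. We prove H\"older stability for all compactly supported distributions. If one of two targets in $\R^d$ has a support of covering dimension $k$, the $L^2$ distance between their maps is at most a constant times $W_1^{\alpha}$, where $1/\alpha=\mathcal O(\sqrt k\log^3(2d))$. The map of the empirical distribution of $n$ samples converges to the population map at rate $n^{-1/(k+\mathcal O(\sqrt k\log^3(2d)))}$, while a rate faster than $n^{-1/k}$ is impossible in general. The main step bounds the Jacobian norm of the denoiser, integrated along a trajectory down to noise level $\sigma$. This integral is $\mathcal O(\sqrt k\log^3(2d)\log(1/\sigma))$ for all but a $\sigma^2$ fraction of the seeds, and the factor $\sqrt k$ in this estimate is optimal.
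\end{abstract}

\section{Introduction}
Most of the theory of diffusion models asks whether the generated distribution is close to the data distribution. A deterministic sampler, such as the probability flow ODE \citep{song}, DDIM \citep{ddim} or flow matching \citep{lipman}, specifies more than a distribution: it assigns a particular output to each Gaussian seed. This assignment is reproducible in practice. Networks with different architectures \citep{zhang}, and networks trained on disjoint data sets \citep{kadkhodaie}, turn the same seed into nearly the same image. The corresponding mathematical question is how much the noise-to-data map $T_\mu$, also known as the Kim--Milman map \citep{kimmilman}, can change when the data distribution $\mu$ is perturbed.

The available answers \citep{cpz,cep} assume a pointwise upper bound on the Jacobian of the score that is integrable over noise levels. This makes $T_\mu$ Lipschitz, so $\mu$ must have connected support and satisfy a log-Sobolev inequality. Clustered data, fractal data and empirical distributions are all excluded, and these works leave the case of two irregular targets open.

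The difficulty is that the flow has to tear space apart in order to produce such data. Trajectories that pass near a tear are very sensitive to perturbations, and an irregular distribution can have tears at every scale. For data in the unit ball, the worst-case amplification down to noise level $\sigma$ is $\exp(\Theta(\sigma^{-2}))$. A useful estimate must therefore discard exceptional seeds. To give a H\"older bound in $L^2$, it can discard only a polynomially small fraction of them.

We prove such an estimate with no regularity assumption. Our contributions are as follows.
\begin{itemize}
\item We show that $\mu\mapsto T_\mu$ is H\"older continuous from $W_1$ to $L^2$. The reciprocal of the exponent is of the order of the \emph{square root} of the intrinsic dimension, up to logarithms of the ambient dimension. We also show that the map of the empirical distribution converges with a nearly optimal exponent (Theorem~\ref{thm:main}).
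\item We bound the total expansion along all but a $\sigma^2$ fraction of the trajectories (Theorem~\ref{thm:stretch}), and show that the bound is sharp up to logarithms (Proposition~\ref{prop:sharp}).
\item We give two tools for tail bounds along the deterministic flow: a comparison flow built from a concave functional of the posterior (Theorem~\ref{thm:near}), and an entropy balance for blurred trajectories (Theorem~\ref{thm:far}).
\end{itemize}

\section{Background and Related Work}
Let $X\sim\mu$ be supported in the closed unit ball of $\R^d$. Let $G\sim\gamma=\mathcal N(0,I_d)$ be independent of $X$. We index the noise level by $\sigma=e^{-s}$ and rescale space so that the noise has unit variance. Put $Y=e^sX$, let $q_s$ be the density of $Y+G$, and let $\pi=\pi_{s,z}$ be the posterior given $Y+G=z$. Define
\[
m=\E_\pi Y,\qquad \bY=Y-m,\qquad \xi=z-m,\qquad H=\Cov_\pi(Y).
\]
Tweedie's formulas state that $\xi=-\nabla\log q_s$ and $H=\nabla m$. Thus $H$ is the Jacobian of the optimal denoiser. The \emph{probability flow} started from a seed $g\sim\gamma$ is
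\begin{equation}\label{flow}
\dot z_s=m(s,z_s),\qquad z_{-\infty}=g .
\end{equation}
Since $|m|\le e^s$ and $\|H\|\le e^{2s}$, where $\|\cdot\|$ is the operator norm, this is a flow of diffeomorphisms. Since $\partial_sq_s+\operatorname{div}(q_sm)=0$, we have $z_s\sim q_s$. Moreover, $\frac{d}{ds}(e^{-s}z_s)=-e^{-s}\xi$ and $\E|\xi|^2\le d$. Hence $T_\mu(g)=\lim_{s\to\infty}e^{-s}z_s$ exists almost surely, has law $\mu$, and satisfies
\begin{equation}\label{stop}
\|T_\mu-e^{-S}z_S\|_{L^2(\gamma)}\le\sqrt d\,e^{-S}.
\end{equation}
The variance exploding, variance preserving and flow matching ODEs differ from \eqref{flow} by a change of time and a rescaling of space, so they define the same map.

\subsection{Prior Theoretical Guarantees}
Earlier work addresses three related questions.
\begin{enumerate}
\item How does $T_\mu(g)$ depend on the seed $g$?
\item How does $T_\mu$ depend on the target $\mu$?
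\item How large is $H$ when $\mu$ has no regularity?
\end{enumerate}

For Question 1, Lipschitz bounds are known for strongly log-concave targets and for several wider classes of regular targets \citep{kimmilman,ms,brigati,steph}. For the Gaussian smoothing of an arbitrary bounded distribution, the bound of \citep{ms} is exponential in $\sigma^{-2}$. Inserted into Gr\"onwall's inequality, it gives a modulus of continuity of order $1/\sqrt{\log(1/W_1)}$.

Question 2 was taken up by Chewi, Pooladian and Zhang \citep{cpz}, who bound $\|T_\mu-T_\nu\|_{L^2}^2$ by the relative Fisher information. The closest work to ours is by Chewi, Eichinger and Pooladian \citep{cep}. They construct $T_\nu$ for every $\nu$ with a finite second moment. They also prove Lipschitz stability in $W_2$, up to a logarithm, when $\mu$ satisfies the pointwise condition described in the introduction. Their bound is stronger than ours when it applies (Table~\ref{tab}). For optimal transport maps, H\"older stability over arbitrary bounded targets is known \citep{dm}. That proof uses a convex potential, which $T_\mu$ does not have in general.

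For Question 3, Mu et al.\ \citep{mu} bound the moments of $H$ at a fixed noise level for every compactly supported $\mu$, by discarding a small set of points whose local mass is atypically low. We use the same device, in a simple form, in Lemma~\ref{lem:energy}. The covariance identity of stochastic localization \citep{eldan,benton} bounds $\int\E\tr H^2\,ds$ by $\int\E\tr H\,ds$. This identity underlies step complexity bounds that are linear in the intrinsic dimension \citep{potaptchik,huang}. By Cauchy--Schwarz, it shows that the \emph{mean} of $\int_0^S\|H\|\,ds$ is $\mathcal O(\sqrt k\,S)$ for large $S$. Markov's inequality then leaves an exceptional set whose probability does not decrease with $S$, so no H\"older bound in $L^2$ follows. Our task is to keep the factor $\sqrt k$ while making the failure probability exponentially small in $S$. The flow has no independent increments to help with this.

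\begin{table}[h]
\centering
\caption{Bounds on $\|T_\mu-T_\nu\|_{L^2(\gamma)}$, up to constant factors.}\label{tab}
\begin{tabular}{l|l|l}
\toprule
 & Assumption & Bound\\
\midrule
\citep{cpz} & integrable pointwise Hessian bound for $\mu$ & $\mathrm{FI}(\nu\|\mu)^{1/2}$\\
\citep{cep} & integrable pointwise Hessian bound for $\mu$ & $W_2\log(1/W_2)$\\
Gr\"onwall's inequality & bounded supports & $(\log(1/W_1))^{-1/2}$\\
This work & bounded supports, $\mu$ of dimension $k\le d$ & $W_1^{\,c/(\sqrt k\log^3(2d))}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Main Results}
This section states the results and explains how they fit together. Complete proofs are in the appendix. Throughout, $\mu$ is supported in the unit ball of $\R^d$, $1\le k\le d$, and
\begin{equation}\label{cover}
\text{for every $0<r\le1$, the support of $\mu$ can be covered by $C_\mu r^{-k}$ balls of radius $r$.}
\end{equation}
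Every $\mu$ satisfies \eqref{cover} with $k=d$ and $C_\mu=3^d$. The letters $C,c$ denote positive absolute constants that may change from line to line. ``For large $S$'' means for all $S\ge S_0(d,C_\mu)$.

\begin{theorem}\label{thm:main}
Let $A=C\sqrt k\log^3(2d)$, for a suitable absolute constant $C$. There are $K,\sigma_0>0$, depending only on $d$ and $C_\mu$, such that the following statements hold for every probability measure $\nu$ on the unit ball.

(1) If $\sigma\le\sigma_0$ and $\TV\big(\mu*\mathcal N(0,\sigma^2I),\,\nu*\mathcal N(0,\sigma^2I)\big)\le\sigma^{A}$, then $\|T_\mu-T_\nu\|_{L^2(\gamma)}\le5\sqrt d\,\sigma$.

(2) $\|T_\mu-T_\nu\|_{L^2(\gamma)}\le K\,W_1(\mu,\nu)^{1/(A+1)}$.

(3) If $\mu_n$ is the empirical distribution of $n$ independent samples from $\mu$, then
\[
\big(\E\|T_{\mu_n}-T_\mu\|_{L^2(\gamma)}^2\big)^{1/2}\le K\,n^{-1/(k+2A+4)} .
\]
\end{theorem}

No dimension assumption is placed on $\nu$. To assess (3), let $k$ be an integer and let $\mu$ be uniform on a $k$-dimensional ball. Since $\mu_n$ has only $n$ atoms, $\|T_{\mu_n}-T_\mu\|_{L^2}\ge W_2(\mu_n,\mu)\ge cn^{-1/k}$. The exponent in (3) is therefore optimal up to a factor $1+\mathcal O(\log^3(2d)/\sqrt k)$.

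Theorem~\ref{thm:main} follows from Theorem~\ref{thm:stretch}, which bounds the expansion along a trajectory. Expansion is caused by the spread of the posterior. Theorem~\ref{thm:near} controls the spread at any single length scale, and Theorem~\ref{thm:far} controls all large length scales together.

\subsection{Theorem 2: Expansion along a Trajectory}
Unless stated otherwise, posterior quantities inside a time integral are evaluated at $(s,z_s)$.

\begin{theorem}\label{thm:stretch}
For large $S$, with probability at least $1-e^{-2S}$ over the seed,
\[
\int_0^S\|H\|\,ds\le C\sqrt k\,\log^3(2d)\,S .
\]
\end{theorem}

The proof starts from two estimates that hold on every trajectory whose final density is not too small. Define
\[
\cE(s,z)=-\log\big((2\pi)^{d/2}q_s(z)\big)\ge0,\qquad L=(k+4)S,\qquad \Omega=\{\cE(S,z_S)\le L\}.
\]
Define the vector $a$ by $\frac{d}{ds}m(s,z_s)=m+a$. It is the velocity of the denoised point $e^{-s}m$, in units of the noise level.

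\begin{lemma}\label{lem:energy}
For large $S$, $\PP(\Omega^c)\le e^{-3S}$. On $\Omega$,
\[
\cE(0,z_0)+\int_0^S\tr H\,ds=\cE(S,z_S)\le L,\qquad \int_0^S|a|\,ds\le2L .
\]
\end{lemma}

Since $\|H\|\le\tr H$, the lemma already gives Theorem~\ref{thm:stretch} with $k+4$ in place of $C\sqrt k\log^3(2d)$. The next two theorems show that very few trajectories can concentrate this volume expansion in one direction.

\subsection{Theorem 3: Posterior Spread at One Scale}
For $b>0$, and $Y,Y'$ drawn independently from $\pi$, let
\[
p_b(\pi)=\sup_{|u|=1}\PP\big(|u\cdot(Y-Y')|>b\big).
\]
Up to a constant, $b^2p_b$ bounds the contribution of separations of order $b$ to $\|H\|$. Put $b_0=Ck^{1/4}\sqrt{\log(2k)}$, with $C$ large enough that $b_0\geq e$ and $b^2/\log b\ge512\sqrt k$ for all $b\ge b_0$.

\begin{theorem}\label{thm:near}
For every $b\ge b_0$ and $S\ge1$,
\[
\PP\Big(\Omega\cap\Big\{\int_0^Sb^2p_b(\pi)\,ds>C\sqrt{k\log b}\;S\Big\}\Big)\le e^{-3S}.
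\]
\end{theorem}

Let $I(s,z)$ be the information that one further observation of $Y$, at a resolution slightly finer than $b$, would provide. Mutual information is concave in the input law, and so the density $q_s(1+\kappa I)$ loses mass wherever the posterior is spread at scale $b$. We run the probability flow of this modified density backwards from $z_S$. A change of variables gives an exponential moment bound for the loss along this comparison path. An exact identity for relative entropies then shows that its posteriors stay close to those of the true trajectory. The two steps cost $S/\kappa$ and $\kappa kS\log b$, and balancing them gives the square root.

\subsection{Theorem 4: Posterior Spread at All Large Scales}
The number of relevant dyadic scales grows with $S$, so summing Theorem~\ref{thm:near} over all of them would not give a H\"older exponent. Let
\[
\Phi(r)=\int_0^S\E_\pi\big[|\bY|^2;\,|\bY|>r\big]\,ds .
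\]

\begin{theorem}\label{thm:far}
There is $r_*=r_*(d)\le\exp(C\log^2(2d))$ such that, for large $S$,
\[
\PP\big(\Omega\cap\{\Phi(r_*)>CS\}\big)\le e^{-3S}.
\]
\end{theorem}

We condition on the bad event and follow the entropy of the trajectory after blurring it at resolution $1/r$. This entropy must grow at nearly the rate $\tr H$, since the conditioning costs only $3S$. Posterior mass at distances far beyond $r$ contributes to $\tr H$, but it deforms space on scales that the blur hides, so it produces little entropy. The argument is in the spirit of Ruelle's inequality and of the formula that expresses an escape rate as expansion minus entropy \citep{ruelle,kantz}.

\subsection{Extension: The Square Root in Theorem 2 Is Necessary}
\begin{proposition}\label{prop:sharp}
For every sufficiently large integer $k$ and every $d\ge k$, there is a distribution $\mu$ satisfying \eqref{cover} with
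\[
\limsup_{S\to\infty}\PP\Big(\int_0^S\|H\|\,ds\ge c\sqrt k\,S\Big)>0 .
\]
\end{proposition}
The example is a product of about $\sqrt k$ self-similar spherical codes, each of dimension about $\sqrt k$. At a typical time, with constant probability, one factor is in the middle of choosing a codeword.

\section{Conclusion}
We have shown that the probability flow map is H\"older stable for all compactly supported targets, with an exponent controlled by the square root of the intrinsic dimension. When $k$ is large compared with $\log^6d$, the empirical distribution recovers the whole noise-to-data map with almost the same exponent as it recovers the distribution.

Three limitations remain. First, Proposition~\ref{prop:sharp} concerns the integrated Jacobian norm. We do not prove that the H\"older exponent in Theorem~\ref{thm:main}(2) is optimal, and we do not know whether the factor $\log^3(2d)$ is needed. Second, $K$ and $\sigma_0$ depend on the ambient dimension, and our proof gives no polynomial control of this dependence. Third, the results compare the exact flows of two distributions. They do not cover learned vector fields that are not the score of any distribution.

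\appendix

\section{Proof of Theorem 1}
We assume Theorem~\ref{thm:stretch}, write its bound as $A_0S$, and take $A\ge4A_0+28$.

\subsection{Proof of Part 1}
Let $\sigma=e^{-S}$ and $\delta=\sigma^A$. Superscripts indicate the target, and $f_s=q_s^\nu-q_s^\mu$. For $s\le S$, the law $q_s$ is obtained from $q_S$ by scaling and adding Gaussian noise. Hence $\|f_s\|_1\le2\delta$.

Taylor's formula gives $\|\partial_if_s\|_1\le2\|f_s\|_1/t+t\|\partial_i^2f_s\|_1/2$ for every $t>0$, and $\|\partial_i^2f_s\|_1\le4$. Taking $t=\sqrt\delta$ gives $\|\partial_if_s\|_1\le6\sqrt\delta$. By Tweedie's formula,
\[
q_s^\nu(m^\nu-m^\mu)=\nabla f_s+(z-m^\mu)f_s .
\]
By Cauchy--Schwarz, the last term has $L^1$ norm at most $2\sqrt\delta(\sqrt d+2e^s)$.

Put $\varepsilon_s=|m^\nu-m^\mu|(s,z_s^\nu)$. We have shown that $\E\varepsilon_s\le Cde^S\sqrt\delta$, and also $\varepsilon_s\le2e^s$. Integrating the geometric mean of these two bounds gives $\E\int_{-\infty}^S\varepsilon_s\,ds\le C\sqrt d\,e^S\delta^{1/4}$. By Markov's inequality and Theorem~\ref{thm:stretch}, with probability at least $1-2e^{-2S}$,
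\begin{equation}\label{good}
\int_{-\infty}^S\varepsilon_s\,ds\le C\sqrt d\,e^{3S}\delta^{1/4},\qquad \int_{-\infty}^S\|H^\mu(s,z^\mu_s)\|\,ds\le A_0S+\tfrac12 .
\end{equation}

Let $\zeta_s=z_s^\nu-z_s^\mu$. The tensor $\nabla^2m^\mu$ is the third central moment of the posterior, so its norm is at most $8e^{3s}$. As long as $|\zeta_s|\le e^{-3S}$, therefore,
\[
|\dot\zeta_s|\le\big(\|H^\mu(s,z_s^\mu)\|+4e^{3(s-S)}\big)|\zeta_s|+\varepsilon_s .
\]
On the event \eqref{good}, Gr\"onwall's inequality gives $|\zeta_s|\le C\sqrt d\,e^{(A_0+3)S}\delta^{1/4}\le C\sqrt d\,e^{-4S}$. For large $S$ this is smaller than $e^{-3S}$, so by continuity the bound holds up to time $S$. Outside the event, $|\zeta_S|\le2e^S$. Thus $\|e^{-S}\zeta_S\|_{L^2}\le3e^{-S}$, and applying \eqref{stop} to both targets proves the claim.

\subsection{Proof of Parts 2 and 3}
The distance between the two maps never exceeds $2$. After enlarging $K$, we may therefore assume that the values of $\sigma$ chosen below are at most $\sigma_0$.

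The total variation distance in Part 1 is at most $W_1(\mu,\nu)/\sigma$. Taking $\sigma=W_1(\mu,\nu)^{1/(A+1)}$ proves Part 2.

For Part 3, partition the support into at most $C_\mu\sigma^{-k}$ sets $P_j$, each contained in a ball of radius $\sigma=e^{-S}$. Let $\varphi$ be the density of $\gamma$. Then
\[
\E\|q_S^{\mu_n}-q_S^\mu\|_1\le\frac1{\sqrt n}\int\big(\E\varphi(z-X/\sigma)^2\big)^{1/2}dz
\le\frac1{\sqrt n}\sum_j\sqrt{\mu(P_j)}\int\sup_{x\in P_j}\varphi(z-x/\sigma)\,dz\le\frac{K\sigma^{-k/2}}{\sqrt n}.
\]
With $\sigma=n^{-1/(k+2A+4)}$, Markov's inequality shows that the hypothesis of Part 1 fails for $\nu=\mu_n$ with probability at most $K\sigma^2$. Hence $\E\|T_{\mu_n}-T_\mu\|^2\le(25d+4K)\sigma^2$. \qed

\section{Proof of Lemma 1 and Theorem 2}
\subsection{Proof Step 1: Differentiating the Posterior}
Let $\cD=\partial_s+m\cdot\nabla$ be the derivative along the flow. For a fixed data point, $\cD Y=Y$, and so $\cD(-|z-Y|^2/2)=(\xi-\bY)\cdot\bY$. The posterior mean of this expression is $-\tr H$. Therefore
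\begin{equation}\label{DE}
\cD\cE=\tr H .
\end{equation}
Put $\ell=\xi\cdot\bY-|\bY|^2+\tr H$, so that $\E_\pi\ell=0$. For every bounded function $f$ of $X$,
\begin{equation}\label{rules}
\nabla\E_\pi f=\E_\pi[\bY f],\qquad \Delta\E_\pi f=\E_\pi[(|\bY|^2-\tr H)f],\qquad \cD\,\E_\pi f=\E_\pi[\ell f].
\end{equation}

\subsection{Proof Step 2: Proof of Lemma 1}
Except with probability $\PP(|G|>S)\le2^{d/2}e^{-S^2/4}$, the point $z_S$ lies in a fixed union of $C_\mu e^{kS}$ balls of radius $S+1$. The part of this union on which $\cE>L$ has probability at most $C_\mu e^{kS}(2S+2)^de^{-L}$. The sum of these two bounds is at most $e^{-3S}$ for large $S$.

The identity in the lemma follows from \eqref{DE}. By \eqref{rules},
\[
a=\E_\pi[\bY\ell],\qquad \cD\xi=-a,\qquad \cD\tr H=2\tr H+\E_\pi[|\bY|^2\ell].
\]
Consequently
\begin{equation}\label{fisher}
\cD\big(\tfrac12|\xi|^2+\tr H\big)=2\tr H-\E_\pi\ell^2 .
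\end{equation}
Bayes' formula gives $\cE=\KL(\pi\|\mu)+\frac12\E_\pi|z-Y|^2\ge\frac12(|\xi|^2+\tr H)$, where $\pi$ is viewed as a law of $X$. Integrating \eqref{fisher} on $\Omega$,
\[
\int_0^S\E_\pi\ell^2\,ds\le2\cE(0,z_0)+2\int_0^S\tr H\,ds\le2L .
\]
Since $|a|^2\le\tr H\cdot\E_\pi\ell^2$, Cauchy--Schwarz gives $\int_0^S|a|\,ds\le2L$. \qed

\subsection{Proof Step 3: Summing over Scales}
We deduce Theorem~\ref{thm:stretch} from Theorems~\ref{thm:near} and~\ref{thm:far}. Let $\mathcal B$ be the set of numbers $2^jb_0\le2r_*$ with integer $j\ge0$. Every $x\ge0$ satisfies
\[
x^2\le b_0^2+\sum_{b\in\mathcal B}4b^2\mathbf 1\{x>b\}+x^2\mathbf 1\{x>2r_*\}.
\]
Apply this to $x=|u\cdot(Y-Y')|$. We have $u^\top Hu=\frac12\E x^2$ and $x\le2\max\{|Y-m|,|Y'-m|\}$, so
\[
\|H\|\le b_0^2+2\sum_{b\in\mathcal B}b^2p_b(\pi)+4\,\E_\pi\big[|\bY|^2;|\bY|>r_*\big].
\]
Both $|\mathcal B|$ and $\log b$, for $b\in\mathcal B$, are at most $C\log^2(2d)$. Integrating in time gives the bound of Theorem~\ref{thm:stretch} outside an event of probability $(|\mathcal B|+2)e^{-3S}$. This is at most $e^{-2S}$ for large $S$. \qed

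\section{Proof of Theorem 3}
Set
\[
\eta^2=\frac{b^2}{256\log b}\ge2\sqrt k,\qquad \kappa=\frac1{\sqrt{k\log b}}\le1 .
\]
For $Y\sim\pi$ and an independent $N\sim\gamma$, let $\rho$ be the density of $Y+\eta N$. Define
\[
i(y)=\KL\big(\mathcal N(y,\eta^2I_d)\,\|\,\rho\big),\qquad I=\E_\pi i(Y),\qquad V=\E\big|\E[Y\mid Y+\eta N]-m\big|^2,\qquad U=\tr H-V .
\]
Thus $I$ is the mutual information between $Y$ and $Y+\eta N$, $V$ is the explained variance, and $U\ge0$ is the minimum mean squared error. All three are functions of $(s,z)$. Because $\mu$ has compact support, they are smooth, and we may differentiate under the integral sign.

Let $F=1+\kappa I$. Define a probability measure $\pi^*$, with mean $m^*$ and total variance $W$, by
\[
d\pi^*=\frac{1+\kappa i}{F}\,d\pi,\qquad m^*=\E_{\pi^*}Y,\qquad W=\E_{\pi^*}|Y-m^*|^2 .
\]
Convexity of relative entropy gives $i(y)\le\E_\pi|y-Y|^2/(2\eta^2)$. Together with $\pi\le F\pi^*$ and $\log x\le x-1$, this yields
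\begin{equation}\label{elem}
I\le\frac{\tr H}{\eta^2},\qquad \frac{\tr H}{F}\le W,\qquad \KL(\pi^*\|\pi)\le\frac{\kappa\,\E_{\pi^*}i}{F}\le\frac{\kappa W}{\eta^2}.
\end{equation}

\subsection{Proof Step 1: Spread Forces Explained Variance}
\begin{lemma}\label{lem:spread}
At every $(s,z)$, we have $b^2p_b(\pi)\le C\,(1+V/F+\kappa W\log b)$.
\end{lemma}
\begin{proof}
Fix a unit vector $u$. Let $R=u\cdot Y$, let $R'$ be an independent copy, and subtract a constant so that $0$ is a median of $R$. After replacing $u$ by $-u$ if necessary, $\PP(|R-R'|>b)\le4\PP(R>b/2)$.

Let $\chi=\mathbf 1\{R+\eta\,u\cdot N>b/4\}$ and $g(x)=\PP(x+\eta\,u\cdot N>b/4)$. The function $g$ is increasing, $g(b/2)\ge1/2$, and $g(b/8)\le\exp(-b^2/(128\eta^2))=b^{-2}$. Put $\theta=\E[g(R);R>b/8]$. Then $\PP(|R-R'|>b)\le8\theta$ and $\Var\chi\le\theta+b^{-2}$. Also
\[
\Cov(R,\chi)=\E\big[(R-R')(g(R)-g(R'));R>R'\big]\ge\frac b{16}\big(\theta-b^{-2}\big),
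\]
as one sees by keeping only the event $\{R>b/8,\ R'\le0\}$. If $\theta\ge2b^{-2}$, then $V\ge\Cov(R,\chi)^2/\Var\chi\ge cb^2\theta$. In either case $b^2\theta\le2+CV$. Hence $b^2p_b\le16+CV$, which proves the lemma when $F\le2$.

If $F>2$, then \eqref{elem} gives $\frac12<\kappa I/F\le\kappa W/\eta^2$. In this case $b^2p_b\le b^2\le512\,\kappa W\log b$.
\end{proof}

\subsection{Proof Step 2: The Comparison Flow}
Up to an additive constant, $I=-\int\rho\log\rho$. Applying \eqref{rules} to $\rho$ gives
\[
\nabla I=\E_\pi[\bY i],\qquad \Delta I=\E_\pi[(|\bY|^2-\tr H)\,i]-V,\qquad \cD I=\E_\pi[\ell\,i]+\frac U{\eta^2}.
\]
In the second formula, $V=\int|\nabla_z\rho|^2/\rho$ comes from the second derivative of $-\rho\log\rho$. In the third, $U/\eta^2$ accounts for the dilation $Y=e^sX$ at fixed posterior weights. It is given by the I-MMSE identity \citep{gsv}: the derivative in $t$ of the mutual information between $X$ and $\sqrt t\,X+N$ is $\frac12\E|X-\E[X\mid\sqrt t\,X+N]|^2$. It follows that
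\begin{equation}\label{DI}
m^*=m+\nabla\log F,\qquad \cD I=\xi\cdot\nabla I-\Delta I-V+U/\eta^2 ,
\end{equation}
and that
\begin{equation}\label{div}
\operatorname{div}m^*=\tr H+\frac{\kappa\Delta I}F-|m^*-m|^2=\E_{\pi^*}|\bY|^2-\frac{\kappa V}F-|m^*-m|^2=W-\frac{\kappa V}F .
\end{equation}

Let $\tilde z_s$ solve $\dot{\tilde z}_s=m^*(s,\tilde z_s)$ on $[0,S]$ with the terminal condition $\tilde z_S=z_S$. The field $m^*$ is smooth and $|m^*|\le e^s$, so $z_S\mapsto\tilde z_0$ is a diffeomorphism. In the rest of this section, $F,U,V,W$ and $\pi^*$ are evaluated at $(s,\tilde z_s)$. Along this path, \eqref{DE} and \eqref{DI} give
\[
\frac d{ds}\log q_s=-\tr H-\xi\cdot\nabla\log F,\qquad \frac d{ds}\log F=\xi\cdot\nabla\log F-\Delta\log F-\Gamma,\qquad \Gamma:=\frac{\kappa(V-U/\eta^2)}F .
\]
Adding the two derivatives and using \eqref{div},
\begin{equation}\label{liouville}
\frac d{ds}\log(q_sF)=-\operatorname{div}m^*-\Gamma=-W+\frac{\kappa U}{\eta^2F}\le-\frac W2 .
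\end{equation}
The inequality uses $U/F\le W$ and $\kappa/\eta^2\le1/2$.

At time $0$ we have $\tr H\le1$, so $F\le2$. At all times $F\ge1$ and $q_s\le(2\pi)^{-d/2}$. Integrating \eqref{liouville} therefore gives
\begin{equation}\label{Wbound}
\int_0^SW\,ds\le2(L+\log2)\le3L\qquad\text{on }\Omega .
\end{equation}
The Jacobian determinant of $\tilde z_0\mapsto z_S$ is $\exp\int_0^S\operatorname{div}m^*\,ds$. The first equality in \eqref{liouville} and a change of variables give
\[
\E\Big[F(S,z_S)\exp\int_0^S\Gamma\,ds\Big]=\int q_0(z)F(0,z)\,dz\le2 .
\]
Thus $\int_0^S\Gamma\,ds\le4S$ except with probability $e^{-3S}$. On the intersection of this event with $\Omega$,
\begin{equation}\label{Vbound}
\int_0^S\frac VF\,ds\le\frac{4S}\kappa+\frac{3L}{\eta^2}.
\end{equation}

\subsection{Proof Step 3: Returning to the True Trajectory}
Write $\pi=\pi_{s,z_s}$, $\tilde\pi=\pi_{s,\tilde z_s}$ and $\zeta=\tilde z_s-z_s$. The function $\log(d\tilde\pi/d\pi)$ equals $\zeta\cdot Y$ plus a constant. Hence
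\[
\frac d{ds}\frac{|\zeta|^2}2=\E_{\pi^*}\log\frac{d\tilde\pi}{d\pi}-\E_\pi\log\frac{d\tilde\pi}{d\pi}=\KL(\pi^*\|\pi)-\KL(\pi^*\|\tilde\pi)+\KL(\pi\|\tilde\pi).
\]
Since $\zeta=0$ at time $S$, the left side has a nonpositive integral over $[0,S]$. Apply \eqref{elem} at $(s,\tilde z_s)$, and then \eqref{Wbound}. On $\Omega$ we obtain
\begin{equation}\label{track}
\int_0^S\KL(\pi\|\tilde\pi)\,ds\le\int_0^S\KL(\pi^*\|\tilde\pi)\,ds\le\frac{3\kappa L}{\eta^2}.
\end{equation}

For any probability measures $P,Q$ and any event $E$,
\[
P(E)\le2Q(E)+2\int(\sqrt{dP}-\sqrt{dQ})^2\le2Q(E)+2\KL(P\|Q).
\]
Taking $P=\pi\otimes\pi$ and $Q=\tilde\pi\otimes\tilde\pi$ gives $p_b(\pi)\le2p_b(\tilde\pi)+4\KL(\pi\|\tilde\pi)$. Combine this with Lemma~\ref{lem:spread} for $\tilde\pi$, and with \eqref{Wbound}, \eqref{Vbound} and \eqref{track}. On $\Omega$, except with probability $e^{-3S}$,
\[
\int_0^Sb^2p_b(\pi)\,ds\le C\Big(S+\frac S\kappa+\frac L{\eta^2}+\kappa L\log b\Big)\le C\sqrt{k\log b}\;S ,
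\]
where the last step uses $L\le5kS$. \qed

\section{Proof of Theorem 4}
Let $B=\max\{d,B_0\}$, where $B_0$ is a sufficiently large absolute constant. The constants $C$ in Steps 1 and 2 do not depend on the choice of $B_0$. For $1\le r\le e^B$, define
\[
\psi(y)=\begin{cases}|y|^4/r^2,&|y|\le r,\\ |y|^2,&r<|y|\le B^2r,\\ |y|^2/B,&|y|>B^2r.\end{cases}
\]

\subsection{Proof Step 1: Entropy Production after Blurring}
The next lemma is stated for a general exponential family. It allows the point $Z$ to have any law, which is what lets us condition on a rare event.

\begin{lemma}\label{lem:prod}
Let $\lambda$ be a nonzero finite measure on $\R^d$ with compact support. Let $\pi_z(dy)\propto e^{z\cdot y}\lambda(dy)$ have mean $m(z)$. Let $Z$ be a bounded random vector, let $N\sim\gamma$ be independent of $Z$, and let $O=Z+N/r$ have density $\rho$. Put $\Sigma=-\nabla\log\rho(O)$ and $\Psi=\E\,\E_{\pi_Z}\psi(Y)$. Then
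\begin{equation}\label{prod}
\E[m(Z)\cdot\Sigma]\le\E\,\E_{\pi_Z}\big[|Y-m(Z)|^2;|Y|\le r\big]+C\Psi+C+e^{-B}\,\E|m(Z)|^2 ,
\end{equation}
and $\E\big|m(Z)-\E[m(Z)\mid O]\big|^2\le CB\Psi$.
\end{lemma}

\begin{proof}
Replace $(y,z)$ by $(y/r,rz)$. This divides by $r^2$ every term in the statement except the additive constant. It therefore suffices to treat $r=1$, with the last two terms of \eqref{prod} replaced by $e^{-3B}(3B^2+\|m(Z)\|_{L^2})$. With $r=1$ we have $\Sigma=\E[N\mid O]$.

Let $A_1=\{|y|\le1\}$, $A_2=\{1<|y|\le B^2\}$ and $A_3=\{|y|>B^2\}$. Let $\alpha_z=\pi_z(\cdot\mid A_1)$, or $\alpha_z=\delta_0$ if $\lambda(A_1)=0$. Let $v(z)$ and $J(z)=\nabla v(z)$ be the mean and covariance of $\alpha_z$. Decompose
\[
m=v+m_2+m_3,\qquad m_j(z)=\E_{\pi_z}[Y-v(z);A_j].
\]
We have $\alpha_z=\pi_z|_{A_1}+\pi_z(A_1^c)\alpha_z$, and $\psi\ge1$ on $A_1^c$. Hence
\begin{equation}\label{restrict}
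\E_{\alpha_z}|Y|^4\le\E_{\pi_z}\psi,\qquad \tr J(z)\le\E_{\pi_z}\big[|Y-m(z)|^2;A_1\big]+\E_{\pi_z}\psi .
\end{equation}

\emph{The inner part.} Put $t(y)=N\cdot y$ and $M=\E_{\alpha_Z}e^{t}$, so that $d\alpha_O/d\alpha_Z=e^t/M$. With $R=M(e^{-t}-1)+t$,
\[
v(Z)-v(O)=\Cov_{\alpha_O}(Y,Me^{-t})=-J(O)N+\Cov_{\alpha_O}(Y,R).
\]
Integration by parts gives $\E[v(O)\cdot\Sigma]=\E\tr J(O)$. Conditioning on $O$ gives $\E[\Sigma^\top J(O)N]=\E[\Sigma^\top J(O)\Sigma]$. Also $\Cov_{\alpha_O}(\Sigma\cdot Y,R)\le\Sigma^\top J(O)\Sigma+\frac14\E_{\alpha_O}R^2$. The two quadratic terms in $\Sigma$ cancel, and we obtain
\begin{equation}\label{inner}
\E[v(Z)\cdot\Sigma]\le\E\tr J(O)+\tfrac14\,\E\,\E_{\alpha_O}R^2 .
\end{equation}

Fix $Z$ and put $\beta^2=\E_{\alpha_Z}|Y|^2\le1$. For $|y|\le1$, the variable $t(y)$ is Gaussian with variance $|y|^2$. Thus, in the $L^p$ norm over $N$, for $p\le16$,
\[
\|e^{\pm t}\|\le C,\quad\|M^{-1}\|\le C,\quad\|e^{\pm t}-1\|\le C|y|,\quad\|e^{-t}-1+t\|\le C|y|^2,\quad\|M-1\|\le C\beta .
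\]
The second bound uses $M^{-1}\le\E_{\alpha_Z}e^{-t}$. Now write
\[
R=(e^{-t}-1+t)+(M-1)(e^{-t}-1),\qquad \frac{e^t}M=e^t-(M-1)+(M-1)\Big(1-\frac{e^t}M\Big).
\]
H\"older's inequality and $\E_NM\ge1$ give
\[
\|R\|_{L^4}\le C(|y|^2+\beta^2),\qquad\|e^t/M-1\|_{L^2}\le C(|y|+\beta),\qquad\E_N[e^t/M]\le1+C(|y|^2+\beta^2).
\]
Integrate these bounds over $\alpha_Z$, and use $\tr J(O)\le\E_{\alpha_O}|Y-v(Z)|^2$. Each of the three quantities
\begin{equation}\label{three}
\E_N\E_{\alpha_O}R^2,\qquad \E_N\tr J(O)-\tr J(Z),\qquad \E_N|v(O)-v(Z)|^2
\end{equation}
is then at most $C\,\E_{\alpha_Z}|Y|^4$. By \eqref{restrict} and \eqref{inner}, $\E[v(Z)\cdot\Sigma]$ is bounded by the first two terms on the right of \eqref{prod}.

\emph{The middle part.} For a fixed vector $h$ we have $\rho(O-h)/\rho(O)=\E[e^{h\cdot N-|h|^2/2}\mid O]$. By Jensen's inequality and $\log x\le x$, for every $\theta>0$,
\begin{equation}\label{shift}
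h\cdot\Sigma\le\frac{|h|^2}2+\log\frac{\rho(O-h)}{\rho(O)}\le\frac{|h|^2}2+\theta\,\frac{\rho(O-h)}{\rho(O)}-\log\theta .
\end{equation}
Let $\hat\pi_z(dy)\propto e^{z\cdot y-|y|^2}\lambda(dy)$. For $y\in A_2$ and $y'\in A_1$, apply \eqref{shift} with
\[
h=y-y',\qquad\theta=\frac{d\hat\pi_{O-h}}{d\pi_Z}(y)\,\frac{d\alpha_{O-h}}{d\alpha_Z}(y').
\]
Integrate against $\pi_Z|_{A_2}(dy)\,\alpha_Z(dy')$ and take expectations. The left side becomes $\E[m_2(Z)\cdot\Sigma]$. We bound the three terms on the right.

Since $|h|\le2|y|$, the first term contributes at most $2\Psi$.

In the second term the densities of $\pi_Z$ and $\alpha_Z$ cancel. For each fixed $(y,y')$, translate the integration variable $O$ by $h$. The contribution is then exactly $\E\,\hat\pi_O(A_2)$. If $\pi_Z(A_1)<1/2$, then $\hat\pi_O(A_2)\le1\le2\pi_Z(A_1^c)$. Otherwise
\[
\hat\pi_O(A_2)\le2e\,M^{-1}\,\E_{\pi_Z}\big[e^{t-|Y|^2};A_2\big].
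\]
Since $\|e^{t(y)}\|_{L^2}=e^{|y|^2}$, the mean of this over $N$ is at most $C\pi_Z(A_2)$. The second term thus contributes at most $C\Psi$.

For the third term, $O-h=Z+(N-h)$ gives
\[
-\log\theta=|y|^2-(N-h)\cdot(y+y')+\log\E_{\pi_Z}e^{(N-h)\cdot Y-|Y|^2}+\log\E_{\alpha_Z}e^{(N-h)\cdot Y}.
\]
By Jensen's inequality, the means over $N$ of the two logarithms are at most $|h|^2/2$ and $|h|+1/2$. Hence $\E_N[-\log\theta]\le C|y|^2$. Altogether, $\E[m_2(Z)\cdot\Sigma]\le C\Psi$.

\emph{The outer part.} We have $|m_3|\le2\E_\pi[|Y|;A_3]\le2\E_\pi\psi/B$. The event $\{|\Sigma|\le B\}$ therefore contributes at most $2\Psi$ to $\E[m_3\cdot\Sigma]$. On its complement we use $|m_3|\le|m|+3B^2$. Jensen's inequality gives $\E e^{|\Sigma|^2/4}\le2^{d/2}$, so $\|\Sigma\mathbf 1\{|\Sigma|>B\}\|_{L^2}\le e^{-3B}$ when $B_0$ is large. Cauchy--Schwarz completes the proof of \eqref{prod}.

Finally, $|m-v|^2\le4\E_\pi[|Y|^2;A_1^c]\le4B\,\E_\pi\psi$. With the last bound in \eqref{three}, this gives $\E|m(Z)-v(O)|^2\le CB\Psi$, which implies the second claim.
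\end{proof}

\subsection{Proof Step 2: The Entropy Balance}
Let $\Omega'\subseteq\Omega$ be any event with $\PP(\Omega')\ge e^{-3S}$. In this step and the next, the seed is conditioned on $\Omega'$. Write $\bar\Phi(r)=\E\,\Phi(r)$, and fix $B^6\le r\le e^B$.

Let $N\sim\gamma$, and let $w$ have density proportional to $e^{-|w|/B}$. They are independent of each other and of the seed. Since $|w|/B$ has the Gamma distribution with shape $d$, we have $\E|w|^2\le2B^4$ and $\E e^{|w|/(2B)}=2^d$. Define
\[
O_s=z_s+N/r,\qquad Q_s=m(s,z_s)+w,\qquad \mathsf H(s)=\mathsf h(O_s,Q_s),
\]
where $\mathsf h$ denotes differential entropy. The label $Q_s$ distinguishes nearby trajectories that are heading to different parts of the support.

\emph{Total growth.} The event $\Omega'$ is determined by $z_S$, so the conditional density of $z_S$ is at most $e^{3S}q_S$. By Lemma~\ref{lem:energy},
\[
\mathsf H(S)\ge\mathsf h(z_S)+\mathsf h(w)\ge\E\int_0^S\tr H\,ds-3S+\mathsf h(w).
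\]
At time $0$ we have $|m|\le1$, so comparison with the density of $w$ gives $\mathsf h(Q_0)\le\mathsf h(w)+1/B$. Also $\cE(0,z_0)\le L$ implies $|z_0|\le1+\sqrt{2L}$, so $\mathsf h(O_0)\le Cd\log L$. For large $S$, uniformly in $r$,
\begin{equation}\label{growth}
\mathsf H(S)-\mathsf H(0)\ge\E\int_0^S\tr H\,ds-5S .
\end{equation}

\emph{Rate of growth.} Let $(\Sigma,\Sigma')$ be minus the gradient of the log-density of $(O_s,Q_s)$, evaluated at $(O_s,Q_s)$. The paths in $\Omega'$ and their velocities are uniformly bounded on $[0,S]$. We may therefore differentiate the convolution and integrate by parts, which gives
\begin{equation}\label{rate}
\mathsf H'(s)=\E[m\cdot\Sigma]+\E[m\cdot\Sigma']+\E[a\cdot\Sigma'].
\end{equation}

Condition on $Q_s$. The noise $N$ remains independent of $z_s$. The vector $\Sigma$ is minus the conditional score of $O_s$, and $\E[\Sigma\mid Q_s]=0$. The posterior laws of $Y-Q_s$ form an exponential family as in Lemma~\ref{lem:prod}, with mean $m-Q_s=-w$. Apply the lemma and average over $Q_s$. With $\Psi=\E\,\E_\pi\psi(\bY-w)$ and $\hat m=\E[m\mid O_s,Q_s]$, we obtain
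\[
\E[m\cdot\Sigma]\le\E\,\E_\pi\big[|\bY|^2;|\bY-w|\le r\big]+C\Psi+C,\qquad\E|m-\hat m|^2\le CB\Psi .
\]

Next, $\Sigma'=\E[\omega\mid O_s,Q_s]$, where $\omega=w/(B|w|)$. The vector $\omega$ has norm $1/B$ and mean zero, and it is independent of $m$. Therefore $\E[a\cdot\Sigma']\le\E|a|/B$, and
\[
\E[m\cdot\Sigma']=\E[(m-\hat m)\cdot(\Sigma'-\omega)]\le\frac2B\,\E|m-\hat m|\le\frac{1+\E|m-\hat m|^2}B\le1+C\Psi .
\]

It remains to average over $w$. Note that $\psi(y)\le\min\{|y|^2,|y|^4/r^2\}$. If $|w|\le\sqrt r$, then
\[
\psi(y-w)\le\begin{cases}8|y|^2/B^2+8,&|y|\le r/B,\\4|y|^2,&r/B<|y|\le2B^2r,\\4|y|^2/B,&|y|>2B^2r,\end{cases}
\]
and in the last case $|y-w|>r$. Since $\sqrt r\ge B^3$, we have $\E[1+|w|^2;|w|>\sqrt r]\le1/B$. The event $\{|w|>\sqrt r\}$ thus contributes at most $C(1+\E\tr H/B)$. Substituting into \eqref{rate},
\begin{equation}\label{rate2}
\mathsf H'(s)\le\E\,\E_\pi\big[|\bY|^2;|\bY|\le2B^2r\big]+C\,\E\,\E_\pi\big[|\bY|^2;r/B<|\bY|\le2B^2r\big]+\frac CB\,\E(\tr H+|a|)+C .
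\end{equation}
Integrate \eqref{rate2} and compare with \eqref{growth}. By Lemma~\ref{lem:energy} and $L/B\le5S$, the last two terms of \eqref{rate2} contribute at most $CS$. We conclude that, for an absolute constant $C_1$,
\begin{equation}\label{hole}
\bar\Phi(2B^2r)\le C_1\big(\bar\Phi(r/B)-\bar\Phi(2B^2r)\big)+C_1S .
\end{equation}

\subsection{Proof Step 3: Iteration over Scales}
With $\vartheta=C_1/(C_1+1)<1$, inequality \eqref{hole} gives
\[
\bar\Phi(2B^3x)\le\vartheta\,\bar\Phi(x)+S\qquad\text{for }B^5\le x\le e^B/B .
\]
Initially $\bar\Phi(B^5)\le L\le5BS$. Take $j=\lceil\log(5B)/\log(1/\vartheta)\rceil$ and $r_*=B^5(2B^3)^j$. Then $\log r_*\le C\log^2B$. If $B_0$ is large enough, $r_*\le e^B/B$, so all $j$ iterations are allowed. They give
\[
\bar\Phi(r_*)\le\vartheta^j\cdot5BS+\frac S{1-\vartheta}\le(C_1+2)S .
\]
If the event $\Omega\cap\{\Phi(r_*)>(C_1+2)S\}$ had probability at least $e^{-3S}$, choosing it as $\Omega'$ would contradict this bound. \qed

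\section{Proof of Proposition 1}
Let $n=\lfloor\sqrt k\rfloor$, assumed large. We construct $\mu$ in the unit ball of $\R^{n^2}$ and pad it with zero coordinates, so that \eqref{cover} holds.

\subsection{Proof Step 1: One Block}
Two independent uniform unit vectors in $\R^n$ have inner product above $1/2$ with probability at most $e^{-n/8}$. So there is a set $\mathcal C$ of $\lceil e^{n/32}\rceil$ unit vectors whose pairwise inner products are at most $1/2$. Let $\Lambda=2000$ and $X=\sum_{j\ge1}\Lambda^{-j}V_j$, with the $V_j$ independent and uniform on $\mathcal C$. A \emph{cell} of level $j$ is the set of points with prescribed $V_1,\dots,V_j$. Distinct cells of level $j$ are at distance at least $\Lambda^{-j}/2$.

Fix $j\ge2$, and consider the window of times $s$ for which $u:=e^s\Lambda^{-j}/\sqrt n$ lies in $[1/100,10]$. Let $\phi(p)=\int_{1/3}^{2/3}(p-x)_+\,dx$. This function is convex, vanishes on $[0,1/3]$, and has $\phi(1)=1/6$. Put $f(s)=\E\sum_P\phi(\pi(P))$, where the sum runs over the cells $P$ of level $j$.

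At $u=1/100$, the mutual information between $V_j$ and $Y+G$, given $V_1,\dots,V_{j-1}$, is at most $2u^2n$. Fano's inequality gives $\E\max_P\pi(P)\le1/100$, so $f\le1/300$. At $u=10$, the rescaled cells are at distance at least $5\sqrt n$, while $\PP(|G|>2\sqrt n)\le e^{-n/2}$. Hence $\E\max_P\pi(P)\ge1-e^{-n/2}$ and $f\ge1/7$.

By \eqref{rules}, $\cD\pi(P)=\xi\cdot\nabla\pi(P)-\Delta\pi(P)$ and $|\nabla\pi(P)|^2\le\tr H$. Integrating by parts against $q_s$,
\[
f'(s)=\E\sum_P\phi''(\pi(P))\,|\nabla\pi(P)|^2\le3\,\E[\tr H;E_s],
\]
where $E_s$ is the event that some cell of level $j$ has posterior mass in $[1/3,2/3]$. Since $\tr H\le\E[|G|^2\mid Y+G]$, we have $\E e^{\tr H/4}\le2^{n/2}$. Thus $\E[\tr H;E_s]\le4n\PP(E_s)+e^{-cn}$. The window has constant length, so the integral of $\PP(E_s)$ over the window is at least $c/n$.

Throughout the window, the rescaled cells of level $j-1$ are at distance at least $5\sqrt n$. One of them therefore has posterior mass at least $0.99$, except with probability $100e^{-n/2}$. When this happens and $E_s$ holds, some cell $P$ has mass at least $1/3$ and its siblings have total mass at least $1/4$. Project $Y$ onto the $j$th codeword of $P$. The values on $P$ and on its siblings differ by at least $e^s\Lambda^{-j}/4\ge\sqrt n/400$. Hence $\|H\|\ge cn$, and
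\begin{equation}\label{window}
\int_{\text{window }j}\PP(\|H\|\ge cn)\,ds\ge\frac cn\qquad\text{for every }j\ge2 .
\end{equation}

\subsection{Proof Step 2: Independent Blocks}
Let $\theta_1,\dots,\theta_n$ be independent and uniform on $[0,2\log\Lambda]$. Let $\mu_\theta$ be the law of $n^{-1/2}(e^{-\theta_1}X_1,\dots,e^{-\theta_n}X_n)$, where the $X_i$ are independent copies of $X$. Its matrix $H$ is block diagonal. Over the joint randomness of $\theta$ and the seed, the blocks are independent.

Block $i$ at time $s$ behaves as the single block at time $s-\theta_i-\frac12\log n$. For all sufficiently large $s$, the range of this shifted time contains a whole window. By \eqref{window}, each block has norm at least $cn$ with probability at least $c/n$. Independence gives $\E_\theta\E\|H\|\ge cn$ for all such $s$.

For every $\theta$ and $s$, we have $\E\|H\|^2\le\E|G|^4\le3n^4$. By the reverse Fatou lemma, some $\theta$ satisfies
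\[
\limsup_{S\to\infty}\ \E\,\frac1S\int_0^S\|H\|\,ds\ge cn .
\]
The second moment of $S^{-1}\int_0^S\|H\|\,ds$ is at most $3n^4$, uniformly in $S$. The Paley--Zygmund inequality now proves the proposition for $\mu=\mu_\theta$. \qed

\end{document}
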